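# Minimum Elmore delay Steiner subtrees of Hanan grids are hard to approximate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree; Elmore delay; Hanan grid; hardness of approximation

**Abstract.** Samanta et al. gave an $n$-approximation algorithm for connecting $n$ sinks to a source by a subtree of a grid of uniform wire with least critical Elmore delay. They showed that the factor $n$ is tight for their algorithm. We ask whether it is tight for the problem. On complete Hanan grids in which the resistance and capacitance of every edge equal its length, we prove that approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, when coordinates and sink capacitances are written in binary. If these numbers are polynomially bounded, approximation within $n^{1/2-\varepsilon}$ is NP-hard. If in addition all sinks are identical, approximation within $n^{1/4-\varepsilon}$ is NP-hard. In the hard instances, sink capacitance dominates wire capacitance. The results contrast with the constant factor known when wires may overlap.

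## 1. Introduction

A timing-driven router connects the source of a net to its sinks by a tree in a routing graph. Under the Elmore model [4], the delay of a sink depends on every load with which it shares wire. A small example shows how much this matters.

Put the source at $(0,0)$, and for $i=1,\dots,n$ put a sink $z_i$ of capacitance $n^{-i}$ at $((-1)^i,n^i)$. Let resistance equal length, and ignore the driver and the wire capacitance. Use the column $x=0$ as a trunk. If every sink joins the trunk in its own row, then
$$\text{delay at } z_n\ \ge\ \sum_{i=1}^n n^{-i}n^i=n.$$
If instead every sink descends to the previous row of the grid before joining, then
$$\text{delay at } z_k\ \le\ \Big(1+\frac1n\Big)+\frac{k-1}{n}+\sum_{j>k}n^{k-1-j}<3 .$$
Both trees consist of shortest paths. The second is better because it keeps the trunk clear of the loads that it passes.

Heuristics for Elmore delay trees were developed by Boese et al. [2]. Samanta et al. [10] proposed the algorithm MAD, which has ratio $n$ on their class $\Gamma_2$ of grids, and gave examples on which this ratio is approached. Scheifele [11] proved strong NP-hardness and obtained the ratio $3.39$ in the rectilinear plane, in a model where different branches need not be disjoint. Since the grids in $\Gamma_2$ have uniform wire and no obstacles, one might expect a constant ratio on them too.

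We show that, unless P = NP, the ratio of MAD on $\Gamma_2$ cannot be improved to $n^{1-\varepsilon}$. This instance family uses exponentially large numbers. With polynomially bounded numbers we obtain hardness $n^{1/2-\varepsilon}$, and $n^{1/4-\varepsilon}$ if the sinks are also identical. We know of no earlier inapproximability result for this class.

Polynomial hardness is known for related problems in which the reduction may design the network. Examples are confluent flow congestion [12] and power loss in planar networks with many sources [13]. Power loss minimization is also NP-hard on grids [5]. In our setting the Hanan grid is determined by the positions of the terminals, and no edge can be deleted or given its own resistance.

We therefore build mazes out of sinks, and several ingredients come from earlier work.

- Terminals serve as obstacles in the reduction of Adcock et al. [1].
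- The obstruction formed by diagonally touching cells was used by Demaine et al. [3] for partitioning a grid into two connected sets. Non-separating paths in planar graphs are studied in [6].
- Finding a noncrossing path in a drawn graph is NP-complete by Kratochvíl, Lubiw and Nešetřil [7]. We need an explicit grid drawing and give our own, using the clause repetition device of Lokshtanov, Marx and Saurabh [8].

Section 2 formulates the problem and Section 3 constructs the maze. Sections 4 and 5 assemble copies of the maze into routing instances. Section 6 proves the main theorem and Section 7 concludes.

## 2. Problem formulation

For finite sets $X,Y$ of numbers, the grid $G$ has vertex set $X\times Y$, and its edges join consecutive vertices of each row and column. The resistance $r_e$ of an edge is its length, and its capacitance is $c_e=\kappa r_e$. These grids form the class $\Gamma_2$ as it is used in [10] (see Remark 3).

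One vertex $s$ is the source and has resistance $r_0$. Another $n$ vertices are sinks, with capacitances $c_j$. We call $G$ a *Hanan grid* if every row and column contains the source or a sink.

Let $T$ be a subtree of $G$ that contains the source and all sinks. We use the following notation:

- $P_v$ is the path of $T$ from $s$ to $v$, and its length is the *depth* of $v$;
- $R_{jk}$ is the length of the common part of $P_j$ and $P_k$;
- $C_e$ is the total wire and sink capacitance below the edge $e$, and $C_0$ is that of the whole tree.

The Elmore delay of a sink $k$ and the critical delay of $T$ are
$$t_k(T)=r_0C_0+\sum_{e\in P_k}r_e\Big(\frac{c_e}{2}+C_e\Big),\qquad t^*(T)=\max_k t_k(T).\tag{1}$$
The problem is to minimize $t^*(T)$.

All our instances have integer coordinates and $\kappa=r_0=1$. We specify them by positive integer *weights* $w_j$ and set $c_j=\omega w_j$, where $\omega=2\Lambda^2$ and $\Lambda$ is the total length of $G$. Define
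$$\tau_k(T)=\sum_j w_jR_{jk},\qquad \tau(T)=\max_k\tau_k(T).\tag{2}$$

**Lemma 1.** *Every tree satisfies $\omega\tau(T)\le t^*(T)\le 6\omega\tau(T)$.*

**Proof.** The sink capacitances contribute $\omega\tau_k+\omega\sum_jw_j$ to $t_k$. The wire capacitances contribute between $0$ and $\Lambda+\Lambda^2\le\omega$. One of the at most four edges at $s$ has at least a quarter of the total weight below it, and its length is at least $1$. Hence $\sum_jw_j\le4\tau$. Also $\tau\ge1$, and the bounds follow. □

## 3. Construction of the maze

Two lattice points, also called *cells*, are *adjacent* if their $\ell_1$-distance is $1$. They *touch* if their $\ell_\infty$-distance is $1$. Paths move between adjacent cells.

A *maze* is a rectangle $M=\{1,\dots,p\}\times\{1,\dots,h\}$ of $m=ph$ cells, each of which is either *free* or a *wall*. All cells on its rim are walls except two *gates*, one in the bottom row and one in the top row. The gates are not corners and lie in different columns. Thus every row and column contains a wall.

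A *route* is a simple path of free cells between the gates. It *traps* a wall $z$ if every path from $z$ to the rim meets the route. The maze is *open* if some route traps no wall, and *closed* otherwise.

Let $\varphi$ be a formula with $N$ variables and $\mu$ clauses of three literals each. We first build a graph $D$ drawn along lattice lines, and then a maze $M(\varphi)$.

**Step 0 (layers).** Let $\ell$ be the least odd integer with $\ell\ge\mu(N+1)$. Assign the clauses cyclically to the *layers* $i=1,\dots,\ell$. Layer $i$ has three *offsets* $6i,\,6i+1,\,6i+2$, one for each literal of its clause.

**Step 1 (chains).** For each offset $\sigma$ create the vertices
$$v_{\sigma,j}=(9j-\sigma,\ 9j+\sigma),\qquad j=0,\dots,N.$$
Join $v_{\sigma,j-1}$ to $v_{\sigma,j}$ by two edges that together bound a square. The *true edge* goes 9 units up and then 9 right. The *false edge* goes 9 units right and then 9 up. They represent the two values of variable $j$. Delete the one edge whose value falsifies the literal of $\sigma$. What remains is the *chain* $\sigma$.

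**Step 2 (links).** For consecutive offsets $\sigma<\sigma'$, the *lower link* goes left from $v_{\sigma,0}$ and then up to $v_{\sigma',0}$. The *upper link* goes up from $v_{\sigma,N}$ and then left to $v_{\sigma',N}$. Within a layer, add both links. Between layers $i$ and $i+1$, add only the upper link if $i$ is odd, and only the lower link if $i$ is even.

This completes $D$. Its *ends* are $v_{6,0}$ and $v_{6\ell+2,N}$, which lie in the lowest and the highest row of the drawing. A *crossing* is a point interior to two edges. Lemma 2 shows that the two edges pass straight through it at right angles.

**Step 3 (tiles).** Replace every lattice point of the bounding rectangle of $D$ by a tile of $21\times21$ cells, with local coordinates in $[-10,10]^2$. All cells are walls except the following.

- At a point of $D$ other than a crossing, free the centre. Also free a straight *arm* of ten cells in each direction in which $D$ leaves the point. Give the lower end an extra downward arm and the upper end an extra upward arm.
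- At a crossing, free the centre and four bent arms. The east arm runs from the centre along the polygonal line
$$(0,0),(5,0),(5,-4),(7,-4),(7,2),(5,2),(5,4),(9,4),(9,0),(10,0).\tag{3}$$
The other three arms are its rotations through multiples of $90^\circ$. The centre is not counted as part of an arm.

The tips of the two extra arms are the gates. They lie in different columns because $9N-6\ell-2\not\equiv-6\pmod 3$. The construction takes polynomial time, and $441\le m=O(N^2\mu^2)$.

### 3.1. Demonstration of the crossing tile

```
..........o..........
......ooooo..........
......o..............
......o.ooooooo......
......o.o.....o......
......ooo.ooooo......
...ooo....o....ooooo.
...o.o....o....o...o.
...o.o....o....ooo.o.
...o.o....o......o.o.
oo.o.ooooooooooo.o.oo
.o.o......o....o.o...
.o.ooo....o....o.o...
.o...o....o....o.o...
.ooooo....o....ooo...
......ooooo.ooo......
......o.....o.o......
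......ooooooo.o......
..............o......
..........ooooo......
..........o..........
```
**Fig. 1.** The crossing tile. Free cells are marked `o`.

Three properties can be read from (3).

- **(T1)** The east arm lies in the cone $|y|<x$. Hence cells of different arms are never adjacent, and cells of opposite arms never touch.
- **(T2)** Nonconsecutive segments of (3) are at $\ell_\infty$-distance at least $2$. Hence touching cells of one arm are at most two steps apart along it.
- **(T3)** The east arm contains $(5,4)$ and the north arm contains $(4,5)$.

In every tile, the only free cells on the border are the tips of arms. So the free cells form a subdivision of the drawing, with each crossing turned into a vertex of degree four and with two pendant paths leading to the gates.

### 3.2. Preliminary lemmas

**Lemma 2.** *Two edges of $D$ meet away from common endpoints exactly when they are the true edge of a chain $\sigma$ and the false edge of a chain $\sigma'>\sigma$, for the same variable, in equal or consecutive layers. At each such point exactly two edges cross, at right angles.*

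**Proof.** The squares of variable $j$ lie in the band $18(j-1)\le x+y\le18j$ and meet its boundary only at vertices of $D$. Apart from their endpoints, the links lie outside all bands and are pairwise disjoint. So we need only compare two squares of the same variable.

Translate them to $[0,9]^2$ and $[0,9]^2+(-\delta,\delta)$, where $\delta=\sigma'-\sigma>0$. For equal or consecutive layers we have $\delta\le8$, and otherwise $\delta\ge10$. If $\delta\ge10$, the squares are disjoint. If $\delta\le8$, their boundaries meet exactly at $(0,\delta)$ and $(9-\delta,9)$. At both points the true edge of the first square crosses the false edge of the second at right angles. Three edges cannot pass through one point, since two of them would be parallel there. □

**Lemma 3.** *The formula $\varphi$ is satisfiable if and only if $D$ has a simple path between its ends that uses no two crossing edges.*

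**Proof.** Given a satisfying assignment, choose in each layer a chain whose literal is true. Traverse it by the edges that represent the assignment, and connect the chosen chains by links. For each variable the path uses only true edges or only false edges, so by Lemma 2 no two of its edges cross.

Conversely, consider such a path. Each link between two layers is a bridge of $D$. The path therefore enters each layer at a vertex with $j=0$ and leaves it at one with $j=N$, or vice versa. So it traverses some chain of the layer completely. Fix one such chain in layer $i$. The edges used on it define an assignment $\alpha_i$ that satisfies the clause of the layer.

By Lemma 2, a variable that is true in $\alpha_i$ is true in $\alpha_{i+1}$. Hence the sequence $\alpha_1,\alpha_2,\dots$ changes at most $N$ times. It is therefore constant on one of the $N+1$ disjoint runs of $\mu$ consecutive layers, and that assignment satisfies $\varphi$. □

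The next lemma is a standard kind of argument in digital topology [9].

**Lemma 4.** *Let $Q=(q_1,\dots,q_r)$ be a simple path in $\mathbb Z^2$ on which any two touching cells are at most two steps apart. Then $\mathbb Z^2\setminus Q$ is connected.*

**Proof.** Delete the cells of $Q$ in order. The eight cells touching $q_i$ form a cycle. Of these, only $q_{i-1}$ and $q_{i-2}$ can have been deleted before $q_i$. If both lie on the cycle, they are consecutive on it. So the surviving cells of the cycle are connected, and any path through $q_i$ can be diverted along them. Each deletion thus preserves connectivity. □

**Lemma 5.** *The maze $M(\varphi)$ is open if and only if $\varphi$ is satisfiable.*

**Proof.** Suppose $\varphi$ is satisfiable. The path of Lemma 3 gives a route that uses two opposite arms, or none, in every crossing tile. By (T1) and (T2), this route satisfies the hypothesis of Lemma 4 in these tiles. In the other tiles, cells of different arms touch only next to the centre, where they are two steps apart. Cells of different tiles touch only at matching tips, which are consecutive on the route. By Lemma 4, every wall can reach the outside of the maze without meeting the route, so no wall is trapped.

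Conversely, let $Q$ be a route that traps no wall. Suppose it turns in a crossing tile, say by using the east and north arms. By (T3), we can form a closed polygon by following the east arm from the centre to $(5,4)$, stepping diagonally to $(4,5)$, and returning along the north arm.

By (T1), the ray from the wall $(1,1)$ in direction $(1,1)$ crosses this polygon exactly once. So the wall is inside the polygon, while the rim of the maze is outside. A lattice path that meets the polygon contains one of its lattice points, and these all belong to $Q$. Thus $(1,1)$ is trapped, a contradiction.

Hence $Q$ goes straight through every crossing that it visits, and it corresponds to a simple path of $D$ between the ends. It visits the centre of a tile at most once, so this path uses no two crossing edges. By Lemma 3, $\varphi$ is satisfiable. □

In the following sections we place copies of a maze in $G$ on consecutive rows and columns of unit spacing, with a sink at every wall. The source lies below all copies, at height $0$.

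**Lemma 6.**

*(i) An open maze contains a route, a* left tree *containing $(1,1)$ and a* right tree *containing $(p,1)$. The three are pairwise vertex-disjoint, and the two trees together contain all walls.*

*(ii) Suppose a copy of a closed maze lies above height $H$, and a path $P_k$ of a tree $T$ contains a route of this copy. Then some wall $z$ of the copy has $R_{zk}\ge H$.*

**Proof.** (i) Take a route $Q$ that traps no wall. The rim without the gates consists of two paths of walls, one through each bottom corner. Hence every wall is connected to a bottom corner in $M\setminus Q$. A simultaneous breadth-first search from the two corners gives the two trees.

(ii) The route traps some wall $z$. The path $P_z$ joins $z$ to the source, so it reaches the rim and therefore meets the route. The common vertex lies on both $P_z$ and $P_k$, and its depth is at least its height. □

## 4. Grid graphs with widely spaced rows

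Fix a maze $M$ and an integer $q\ge m$. Set
$$H_i=q^{i+2}\quad(0\le i\le q),\qquad U=H_q .$$
The grid $G_1$ has columns $x=1,\dots,p$, and its source is the corner $(1,0)$. The row $y=0$ is called *bus* $0$. For $i=1,\dots,q$, *level* $i$ consists of:

- a copy $M_i$ of the maze in rows $H_i+1,\dots,H_i+h$, whose walls are sinks of weight $q^{q-i}=U/H_i$;
- the row $H_i+h+1$, called *bus* $i$, with one sink $u_i$ of weight $1$ in the first column.

There are no other rows. This is a Hanan grid with $q\le n\le2mq$, and all its numbers have $O(q\log q)$ bits. We call the vertical edges between bus $i-1$ and the bottom row of $M_i$ *long*. All other edges have length $1$.

**Claim 1.** *If $M$ is open, some tree has $\tau(T)\le7mU$.*

**Proof.** Take all buses, and in each $M_i$ take the route and the two trees of Lemma 6(i). Join the bottom gate and the two bottom corners of $M_i$ to bus $i-1$ by their long edges. Join the top gate to bus $i$. The result is a tree.

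A path from $s$ to level $i\ge1$ uses long edges of total length at most $H_i+1$. It uses fewer than $(q+1)p+qm\le3q^2\le H_i$ unit edges. So every vertex of level $i$ has depth at most $2H_i$. Likewise, every vertex of bus $0$ has depth at most $2H_0$.

Let $k$ be a sink of level $i$. We bound the terms of (2) in three groups.

- The walls of the copies $M_j$ with $j\ge i$ contribute at most $\sum_{j\ge i}m(U/H_j)\,2H_i\le4mU$.
- For $j<i$, the path $P_k$ enters neither the left nor the right tree of $M_j$. It therefore separates from the path of any wall of $M_j$ no later than bus $j-1$. These walls contribute at most $\sum_{j<i}m(U/H_j)\,2H_{j-1}\le2mU$.
- The sinks $u_j$ contribute at most $\sum_j2H_j\le4U$.

The total is at most $7mU$. □

**Claim 2.** *If $M$ is closed, every tree has $\tau(T)\ge qU$.*

**Proof.** Let $k=u_q$. Each copy $M_i$ spans all columns, so $P_k$ has a subpath inside $M_i$ from its bottom row to its top row. If this subpath contains a wall $z$, then $R_{zk}\ge H_i$. Otherwise it is a route, and Lemma 6(ii) gives a wall $z$ of $M_i$ with $R_{zk}\ge H_i$. Thus each of the $q$ copies contributes at least $U$ to $\tau_k$. □

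## 5. Grid graphs with polynomially bounded coordinates

The construction of Section 4 needs a new distance scale for each copy of the maze. We now place all copies at one scale. The walls will be served by long detours through distant columns, and the trunk will carry a load too heavy to take such a detour.

Fix a maze $M$ whose bottom gate is in column $g$, and positive integers $a,b$. Set
$$W=a^2b,\qquad L=abW,\qquad K=L(a+1).$$

A *block* is the rectangle $\{1,\dots,p+a\}\times\{1,\dots,h+a\}$ with a copy of $M$ in its lower left corner. It has sinks of weight $1$ at the walls and at the diagonal cells
$$(p+j,\ h+j),\qquad j=1,\dots,a.$$

The grid $G_2$ has its source at $(g,0)$ and consists of the following parts. The integers $H$ and $F$ are chosen below.

- **Central columns** $x=1,\dots,p+a$.
- **Outer columns** $x_j^-=-F-j$ for $1\le j\le L$, and $x_j^+=p+a+F+j$ for $1\le j\le K$.
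- **Low rows** $y=0,\dots,K$. They contain *corner sinks* of weight $1$ at $(x_j^-,L+1-j)$ for $1\le j\le L$, and at $(x_j^+,K+1-j)$ for $1\le j\le K$.
- **$L$ blocks**, stacked in the central columns in consecutive rows starting at $y=H+1$.
- **The head**, an $a\times a$ square of sinks of weight $b$. It occupies columns $g,\dots,g+a-1$ and the $a$ rows directly above the last block. Its total weight is $W$.

Let $\bar w$ be the total weight of all sinks. Let $\nu=(p+a)(L(h+a)+a)$ be the number of vertices of the central columns above the low rows. Neither number depends on $H$ or $F$, so we may set
$$H=\nu+K\bar w,\qquad F=WH .$$
Every row and column contains the source or a sink, so $G_2$ is a Hanan grid. Counting sinks gives
$$ab\le L\le n\le a^2+L(m+2a+2)\le3m\,a^4b^2.\tag{4}$$

**Claim 3.** *If $M$ is open, some tree has $\tau(T)\le9mWH$.*

**Proof.** Apply Lemma 6(i) in every block.

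*The trunk.* Go up column $g$ from the source to the bottom gate of the first block. In each block, follow the route to the top gate, step up one row, move horizontally to column $g$, and continue upward out of the block. After the last block, add a spanning tree of the head. Every vertex reached so far has depth at most $H+\nu\le2H$.

*The branches.* Number the $L$ lower left corners of the maze copies from bottom to top. From the $j$th, run left to column $x_j^-$, down to row $L+1-j$, and right to column $g$.

Number the lower right corners of the maze copies and the diagonal sinks together from bottom to top. There are $K$ of them, in distinct rows. From the $j$th, run right to column $x_j^+$, down to row $K+1-j$, and left to column $g$.

On each side, a path that starts higher goes farther out and returns lower. Hence these paths are nested and pairwise disjoint outside column $g$. Within the blocks, the trunk stays in columns $x\le p$, and no path meets a sink other than its starting point. Each path passes through its own corner sink.

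Together with the trunk and the left and right trees, these paths form a tree $T$ containing all sinks. By a *branch* we mean one of these paths together with the left or right tree attached to it, if any.

*The delays.* A branch contains at most $m$ sinks, all of weight $1$. The path from $s$ to one of them consists of:

- at most $K\le H$ units of column $g$;
- two horizontal runs, each of length at most $F+K+p+a\le F+H$;
- a vertical run of length at most $H+\nu\le 2H$;
- at most $m\le H$ edges in a left or right tree.

So its depth is at most $2F+6H\le8F$.

Two sinks that are neither both in the head nor both in one branch have $R_{jk}\le K$. Such pairs contribute at most $K\bar w\le H$ to any $\tau_k$. Therefore
$$\tau(T)\le\max\{2WH,\ 8mF\}+H\le9mWH.\qquad\square$$

**Claim 4.** *If $M$ is closed, every tree has $\tau(T)\ge abWH/4$.*

**Proof.** *Case 1: the path of every head sink visits an outer column.* Then every head sink has depth at least $F$. The path of each of the $a^2$ head sinks contains one of the at most $4a$ sinks on the rim of the head. Some rim sink $k$ therefore lies on the paths of at least $a/4$ head sinks. Hence
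$$\tau_k\ge\frac a4\,bF=\frac{abWH}{4}.$$

*Case 2: the path $P_k$ of some head sink stays in the central columns.* Fix a block. Then $P_k$ has a subpath $Q$ inside the block from its top row to its bottom row. We show that some sink $z$ of the block has $R_{zk}\ge H$. This is immediate if $Q$ contains a sink, so suppose it contains none.

In the coordinates of the block, put $f(x)=\max\{h,\ h+x-p\}$. All cells $(x,f(x))$ are sinks, except the top gate. Along $Q$, the integer $y-f(x)$ starts nonnegative, ends negative, and changes by at most $1$ in each step. So $Q$ visits the top gate and then moves to the cell beneath it.

From there $Q$ must reach the rim of the maze again, since it ends in the bottom row. The only rim cell available is the bottom gate. Thus $Q$ contains a route, and Lemma 6(ii) provides $z$.

Summing over the $L$ blocks gives $\tau_k\ge LH=abWH$. □

## 6. Tightness of the bound $n$

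**Theorem 1.** *Fix $\varepsilon>0$. Consider Hanan grids with integer coordinates, $r_e=c_e$ equal to the length of $e$, $r_0=1$, and positive integer sink capacitances. It is NP-hard to approximate the minimum critical delay of a Steiner subtree within a factor of*

*(a) $n^{1-\varepsilon}$, when the numbers are written in binary, even if the source is a corner of the grid;*

*(b) $n^{1/2-\varepsilon}$, when coordinates and capacitances are bounded in absolute value by a fixed polynomial in $n$;*

*(c) $n^{1/4-\varepsilon}$, when in addition to the bounds in (b) all sinks have the same capacitance.*

**Proof.** We may assume $\varepsilon<1/4$. Given $\varphi$, build $M(\varphi)$ and put $q=(26m)^{\lceil2/\varepsilon\rceil}$. Use the following instances.

| Part | Grid | $d$ |
|---|---|---|
| (a) | $G_1$ | $1$ |
| (b) | $G_2$ with $a=1$, $b=q$ | $2$ |
| (c) | $G_2$ with $a=q$, $b=1$ | $4$ |

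Each instance is built in polynomial time. In each case $q\le n\le3mq^d$, by Section 4 and (4).

In (b) and (c), the numbers $p,h,a,b,W,L,K$ are at most $n$. Hence $H=O(n^3)$, all coordinates are $O(n^4)$, and $\Lambda=O(n^5)$. All capacitances are therefore $O(n^{11})$. In (c) every weight equals $1$.

By Lemmas 1 and 5 and Claims 1–4, there is an explicit number $\theta$ with the following properties. If $\varphi$ is satisfiable, the optimum is at most $\theta$. Otherwise it is at least $\theta q/(216m)$. We may take $\theta=42\,\omega mU$ for $G_1$ and $\theta=54\,\omega mWH$ for $G_2$.

Since $q^\varepsilon\ge676m^2$,
$$n^{1/d-\varepsilon}\le3m\,q^{1-\varepsilon}<\frac{q}{216m}.$$
An algorithm with ratio $n^{1/d-\varepsilon}$ would therefore decide whether $\varphi$ is satisfiable. □

**Remark 1.** The exponent in (a) is optimal by Theorem 2 of [10]. For completeness, we show that every shortest-path tree whose leaves are sinks has ratio at most $n$.

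Place half of the capacitance of each edge at each of its ends. Then (1) is at most the sum, over all capacitances, of the capacitance times $r_0$ plus its depth. Each capacitance lies on the path of some sink, so this sum is at most
$$\sum_j\Big(r_0(\kappa d_j+c_j)+\frac{\kappa d_j^2}{2}+c_jd_j\Big),$$
where $d_j$ is the distance of sink $j$ from $s$. The $j$th term is a lower bound on the delay of sink $j$ in any tree.

**Remark 2.** A stronger assumption gives a sharper bound. The gap in the proof is at least $n^{1/d}/(648m^2)$ for every $q\ge m$. After repeated clauses are removed, $m$ is polynomial in $N$. For large $N$ we may take $q=2^{\lceil\sqrt N\rceil}$. The instance then has size $2^{O(\sqrt N)}$, and $m$ is polynomial in $\log n$.

Hence there is an absolute constant $C$ such that, unless 3-SAT can be solved in time $2^{O(\sqrt N)}$, no polynomial-time algorithm has ratio $n^{1/d}/(\log n)^C$ for large $n$. Here $d=1,2,4$ in the settings (a), (b), (c), respectively.

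**Remark 3.** The proof of Theorem 2 in [10] uses grids in which the parallel edges between two consecutive lines have equal parameters, and we have followed that usage. The printed definition in [10] instead equates the edges along one line. The hardness factors in (b) and (c) hold for that class too.

To see this, replace $G_2$ by the unit grid on its bounding box, which has polynomial size. Give the edges on the original lines $r_e=c_e=1$, and give all other edges $r_e=c_e=B$. Choose the polynomially bounded integer $B$ so that $B^2/2$ exceeds the critical delay of every tree of $G_2$.

A tree with one of the new edges on a source–sink path is worse than every tree of $G_2$. Any other tree, once its branches without sinks are removed, is a subdivision of a tree of $G_2$. Subdivision does not change (1), so the optimum is the same.

## 7. Conclusion

The factor $n$ for delay-driven Steiner subtrees of $\Gamma_2$ grids is optimal up to $n^{\varepsilon}$ unless P = NP, even on Hanan grids. Polynomial hardness persists with polynomially bounded numbers and identical sinks. In particular, the constant ratio available when wires may overlap does not extend to subtrees of the grid unless P = NP.

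We have not proved upper bounds matching the exponents $1/2$ and $1/4$. Our constructions use unevenly spaced lines, many collinear sinks, and sink capacitances that dominate the wire. They leave open the approximability on evenly spaced grids of identical edges, for sinks in general position, and for sinks of zero capacitance.
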